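\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\Wb}{W_{\mathrm{bin}}}
\newcommand{\Wr}{W_{\mathrm{real}}}

\title{Sparse Classification: The Cost of Proving Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors in the exponent, how long it takes to minimize the misclassification rate to provable optimality on Gaussian data. Let $y=\sign(x^\top w^\star+\varepsilon)$, where $w^\star\in\{0,1\}^p$ has $k$ nonzero entries and $\varepsilon\sim\mathcal N(0,\sigma^2)$. Above a sample size $n_0$, the best binary classifier is $w^\star$, and one pass over the data finds it. We show that the cost of proving it optimal is set by the noise level, through $d^\star\asymp\min\{k,1+\sigma\}$. We give an exact algorithm that runs in time $p^{O(d^\star)}$ at a suitable sample size. Conversely, if learning with errors (LWE) is exponentially hard, every exact algorithm needs time $p^{\Omega(d^\star/\log^3(d^\star\log p))}$ for every $n\ge n_0$. If noisy sparse parities are hard, polynomial time is attainable if and only if $d^\star$ is bounded. The results extend to every monotone symmetric link and to real weights, where we identify the optimality gap that can be certified in a given time. In particular, under the usual polynomial hardness of LWE, no exact solver computes the maximum score estimator in polynomial time on correctly specified probit or logit data.
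\end{abstract}

\section{Introduction}

The most direct way to fit a sparse linear classifier is to make as few mistakes as possible on the training data. For observations $(x_i,y_i)\in\R^p\times\{-1,1\}$, this means computing
\begin{equation}\label{eq:erm}
\OPT=\min_{w\in W}\hat R(w),\qquad \hat R(w)=\frac1n\sum_{i=1}^n\mathbf 1\big(\sign(x_i^\top w)\ne y_i\big),
\end{equation}
where $W$ is one of the sets
\[
\Wb=\{w\in\{0,1\}^p:\|w\|_0=k\},\qquad \Wr=\{w\in\R^p:1\le\|w\|_0\le k\}.
\]
The second choice gives the maximum score estimator of \citet{manski} with subset selection, which is computed in practice by mixed-integer optimization \citep{florios,chenlee}. The problem is NP-hard even without a sparsity constraint \citep{johnson}. Worst-case instances, however, say little about data drawn from a statistical model.

\citet{bpv} gave reason for optimism. They replaced the indicator in \eqref{eq:erm} by a convex loss, added a ridge penalty, and solved the resulting problem by cutting planes. Their solver is slow on small samples and becomes fast at about the sample size where it starts to return the true support. The same had been seen in regression \citep{bvp}. To support these observations, they proved that under a probit model with noise variance $\sigma^2$, the truth is the unique solution of \eqref{eq:erm} over $\Wb$ once $n$ exceeds a multiple of $(2+\sigma^2)k\log(p-k)$. Their algorithm and their theorem therefore concern different problems. They regard \eqref{eq:erm} as the genuine formulation of classification, but set it aside as intractable in practice. This leaves a basic question: does Problem \eqref{eq:erm} itself become easy when there is enough data?

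Finding the solution over $\Wb$ does become easy, since ranking the features by their correlation with the label recovers the truth \citep{mazumdar}. What separates an exact method from a heuristic is the lower bound, and \citet{bpv} report that much of their solver's time goes there. Lower bounds on the misclassification rate have been studied under the name of testable learning. On Gaussian data with arbitrary labels, an optimality gap $\eta$ can be certified in time $p^{\tilde O(1/\eta^2)}$ \citep{rubinfeld,gkk}. This is nearly optimal under lattice assumptions when the labels are independent of the features \citep{tiegel,dkr}. At the other extreme, \citet{goel} certify any inverse-polynomial gap in polynomial time when the probability of a wrong label stays a constant below $1/2$. They also point out the hardness of the pure-noise case. Probit and logit data lie between these extremes. The signal is strong and learning takes polynomial time \citep{tsyb}, but labels near the decision boundary are almost fair coins. We know of no hardness result for such data, and of no matching bounds.

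In this paper we answer the question for every monotone symmetric link.

\paragraph{Contributions} We obtain the following results.
\begin{enumerate}
\item We give an exact algorithm for \eqref{eq:erm} over $\Wb$ that takes $np^{O(d^\star)}$ operations on large samples (Theorem \ref{thm:upper}). The exponent $d^\star$ is an explicit function of the link. In the probit model, $d^\star\asymp\min\{k,1+\sigma\}$.
\item We prove that this exponent is optimal up to logarithmic factors if LWE is exponentially hard (Theorem \ref{thm:binary}). The bound applies to every exact algorithm and every sample size above the recovery threshold, even if the algorithm is told the solution. Under the sparse parity assumption, the probit problem has a polynomial-time phase if and only if $\min\{k,\sigma\}$ is bounded (Corollary \ref{cor:dichotomy}).
\item For real weights, we show that the gap that can be certified in time $p^{O(D)}$ is
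\[
\eta(D)=D^{-1/2}\;\Prob\big(|\E[y\mid x]|\le D^{-1/2}\big),
\]
up to logarithmic factors in the gap and in the exponent (Theorems \ref{thm:upper} and \ref{thm:real}). The margin function of \citet{mammen}, which governs statistical rates, thus also governs the cost of certification. The two known cases are the endpoints of this law (Table \ref{tab:summary}).
\item We deduce that exact maximum score estimation is hard on average on probit and logit data with constant signal-to-noise ratio (Corollary \ref{cor:manski}). This needs only the polynomial hardness of LWE, which follows from worst-case assumptions on lattices.
\end{enumerate}

\begin{table}[h]
\centering
\caption{The exponent $d^\star$ for binary weights and the gap $\eta(D)$ for real weights, up to constants. The last column lists earlier work on the gap.}\label{tab:summary}
\small
\begin{tabular}{llll}
\toprule
Link $f(t)$, $t>0$ & $d^\star$ & $\eta(D)$ & Earlier work\\
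\midrule
$\gamma$ (random flips) & $\min\{k,\gamma^{-2}\}$ & $0$ if $D>\gamma^{-2}$ & polynomial time for fixed $\gamma$\\
probit or logit, $\sigma\le\sqrt k$ & $1+\sigma$ & $\sigma/(D\sqrt k)$ & --\\
$\min\{1,(t/\sqrt k)^a\}$ & $k^{a/(1+a)}$ & $D^{-(1+a)/(2a)}$ & --\\
$0$ (pure noise) & $k$ & $D^{-1/2}$ & nearly matching bounds\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Structure} Section \ref{sec:framework} presents the model, the certificate and the algorithm. Section \ref{sec:hard} states and discusses the lower bounds. The longer proofs are in Appendices \ref{app:upper} and \ref{app:lower}.

\paragraph{Notation} $G$ is a standard normal variable, with density $\varphi$ and upper tail $\bar\Phi$. The density of $\mathcal N(0,k)$ is $\varphi_k$, and $\Tor=\R/\Z$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. Limits are taken as $p\to\infty$, and all other parameters may depend on $p$. An event holds w.h.p.\ if its probability tends to one. Two vectors of $\Wb$ are \emph{$d$ swaps apart} if their inner product is $k-d$. Their angle $\theta$ then satisfies $\cos\theta=1-d/k$, so $\theta\ge\sqrt{d/k}$.

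\section{Certification Framework}\label{sec:framework}

This section defines the computational task, checks that finding the optimum is easy, and builds a certificate of optimality from moments.

\subsection{Notations and assumptions}

The observations are i.i.d.\ copies of $(x,y)$ with
\begin{equation}\label{eq:model}
x\sim\mathcal N(0,I_p),\qquad \E[y\mid x]=f(x^\top w^\star),\qquad w^\star\in\Wb,
\end{equation}
where the link $f:\R\to[-1,1]$ is odd and nondecreasing. The probit model of \citet{bpv} has $f(t)=1-2\bar\Phi(t/\sigma)$, and the logit model has $f(t)=\tanh(t/2\sigma)$. In both cases $f(t)\asymp\min\{1,t/\sigma\}$ for $t>0$. Our results involve two quantities:
\[
d^\star=\max\big\{d\in\{1,\dots,k\}: f(\sqrt d)\le 1/\sqrt d\big\},\qquad
\eta(D)=D^{-1/2}\,\Prob\big(|f(x^\top w^\star)|\le D^{-1/2}\big).
\]

A \emph{bounding algorithm} returns a number $\LB\le\OPT$ whenever it stops. This must hold on every data set, whether or not it comes from \eqref{eq:model}. Its \emph{gap} is $\OPT-\LB$, and it is \emph{exact} if the gap is always zero. Branch-and-cut run to completion is exact, whatever the formulation and the cuts. With a time limit, it is a bounding algorithm. We use the model only to measure running time and gap.

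Algorithms may be randomized and may be designed with knowledge of $f$. In the lower bounds they may also know $w^\star$. They read the data digit by digit, so the first $T$ steps are a randomized circuit of size $T^{C}$ applied to the first $T$ digits of each entry. Running time includes $np$ steps for loading the data. We state upper bounds in arithmetic operations, and Appendix \ref{app:upper} gives the precision needed.

\subsection{Finding the optimum}

Let $R(w)=\Prob(\sign(x^\top w)\ne y)$. Under \eqref{eq:model} this depends only on the angle $\theta$ between $w$ and $w^\star$, and we write it as $\rho(\theta)$. The value $\rho(0)$ is the Bayes risk.

\begin{lemma}\label{lem:excess}
There is an absolute constant $c_1\in(0,0.4]$ such that $\rho(\theta)-\rho(0)\ge c_1\theta f(\sqrt k\,\theta)$ for all $\theta\in[0,\pi]$.
\end{lemma}
\begin{proof}
The excess risk is the expectation of $|f(x^\top w^\star)|$ over the event that the two classifiers disagree. Hence, for $\theta>0$,
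\[
\rho(\theta)-\rho(0)=2\int_0^\infty f(\sqrt k\,t)\,\bar\Phi(t\cot\theta)\,\varphi(t)\,dt .
\]
On $[\theta,2\theta]$ we have $t\cot\theta\le2$ and $\varphi(t)\ge\varphi(2\pi)$.
\end{proof}

Let $\hat w\in\Wb$ be the indicator of the $k$ largest entries of $\sum_iy_ix_i$. For a large absolute constant $C_0$, set
\[
n_0=C_0\log p\;\max_{1\le d\le k}\frac{\sqrt{dk}}{f(\sqrt d)^2}.
\]
In the probit and logit models, $n_0\asymp(k+\sigma^2\sqrt k)\log p$. Part (a) below is essentially due to \citet{mazumdar}. Part (b) is a routine sharpening of Theorem 4 in \citet{bpv}.

\begin{proposition}\label{prop:find}
(a) If $n\ge C_0k\log p/f(\sqrt k)^2$, and in particular if $n\ge n_0$, then $\hat w=w^\star$ w.h.p. (b) If $n\ge n_0$, then w.h.p.\ $w^\star$ is the unique solution of \eqref{eq:erm} over $\Wb$.
\end{proposition}
\begin{proof}
(a) Let $u=x^\top w^\star$. The variable $yx_j$ is sub-Gaussian with an absolute constant. Its mean is $0$ off the support, and $\E[uf(u)]/k\ge0.3f(\sqrt k)/\sqrt k$ on it. A union bound over $j$ concludes.

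(b) Let $w$ be $d$ swaps from $w^\star$, at angle $\theta$. Then $n(\hat R(w)-\hat R(w^\star))$ is a sum of i.i.d.\ variables in $\{-1,0,1\}$. Their probabilities $p_\pm$ of being $\pm1$ satisfy $p_++p_-=\theta/\pi$ and $p_+-p_-\ge c_1\theta f(\sqrt d)$. By Chernoff's bound, the sum is nonpositive with probability at most
\[
\exp\big(-n(\sqrt{p_+}-\sqrt{p_-})^2\big)\le\exp\big(-cn\sqrt{d/k}\,f(\sqrt d)^2\big)\le p^{-3d}.
\]
There are at most $p^{2d}$ such vectors $w$.
\end{proof}

\subsection{A moment certificate and an exact algorithm}

We group the observations by their margin under $\hat w$, and check that the remaining coordinates look Gaussian within each group. Moment tests on slabs come from testable learning \citep{gksv,dkklz,goel}. Here we need their error at the exact order $\theta/\sqrt D$, where $D$ is the degree of the test.

Let $\Pi=I-\hat w\hat w^\top/k$, and define
\[
s_i=y_i\,x_i^\top\hat w/\sqrt k,\qquad z_i=-y_i\,\Pi x_i .
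\]
If \eqref{eq:model} holds with $\hat w$ as the truth, then $s_i$ has density $(1+f(\sqrt k\,s))\varphi(s)\le1$. Moreover $z_i$ is then independent of $s_i$ and distributed as $Z\sim\mathcal N(0,\Pi)$. Partition $\R$ into intervals $I_1,\dots,I_M$ of mass $1/M$ under this density. For an even $D\ge2$, the data \emph{pass the test $\mathsf T(d,D,M)$} if
\begin{itemize}
\item[(T1)] $|\hat R(\hat w)-\rho(0)|\le1/M$ and $|\hat R(-\hat w)-\rho(\pi)|\le1/M$;
\item[(T2)] for every $l\le M$ and every monomial $P$ of degree at most $D+2$, including $P=1$,
\[
\Big|\frac Mn\sum_{i:\,s_i\in I_l}P(z_i)-\E P(Z)\Big|\le\frac{e^{-D}}{M(2\sqrt d)^{D+2}}.
\]
\end{itemize}

\begin{proposition}\label{prop:cert}
There is an absolute constant $C_1\ge1$ with the following property. Suppose an arbitrary data set passes $\mathsf T(d,D,M)$. Let $w\in\Wb$ be $d$ swaps from $\hat w$, or let $d=k$ and $w\in\Wr$. If $\theta$ is the angle between $w$ and $\hat w$, then
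\begin{equation}\label{eq:cert}
\hat R(w)-\hat R(\hat w)\ \ge\ \theta\Big(c_1f(\sqrt k\,\theta)-\frac{C_1}{\sqrt D}\Big)-\frac{C_1}M .
\end{equation}
\end{proposition}

The competitors at $d$ swaps can thus be handled in two ways. We can enumerate them in time $p^{O(d)}$, or exclude them all with moments of degree about $f(\sqrt d)^{-2}$. The first cost increases with $d$, the second decreases, and they cross at $d^\star$. Algorithm \ref{alg} uses the cheaper one for each $d$.

\begin{algorithm}[h]
\caption{Exact minimization of the misclassification rate over $\Wb$}\label{alg}
\begin{algorithmic}
\REQUIRE data $(x_i,y_i)_{i\le n}$, sparsity $k$, link $f$
\STATE Compute $\hat w$ and set $M\leftarrow\lceil4C_1\sqrt k/c_1\rceil$
\FOR{$d=d^\star+1,\dots,k$}
\STATE $D_d\leftarrow$ the least even integer with $C_1/\sqrt{D_d}\le c_1f(\sqrt d)/2$
\STATE Run $\mathsf T(d,D_d,M)$
\ENDFOR
\IF{all tests pass}
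\RETURN the best $w$ within $d^\star$ swaps of $\hat w$, and its value
\ELSE
\RETURN the best $w\in\Wb$ by full enumeration, and its value
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds.
\begin{itemize}
\item[(a)] Algorithm \ref{alg} is exact. Under \eqref{eq:model}, it stops w.h.p.\ within $np^{Cd^\star}$ operations if $d^\star=k$ or
\[
n\ge n_1:=k^2\max_{d^\star<d\le k}(d\log p)^{C/f(\sqrt d)^2}.
\]
\item[(b)] Let $2\le D\le k$, $f(\sqrt k)>D^{-1/2}$ and $n\ge(k\log p)^{CD}$. There is a bounding algorithm over $\Wr$ that takes $np^{CD}$ operations and, under \eqref{eq:model}, has gap at most $\eta(D)+k^{-D}$ w.h.p.
\end{itemize}
\end{theorem}

We always have $n_1\le(k\log p)^{O(d^\star)}$. In the probit and logit models, separating $d\ge\sigma^2$ from $d<\sigma^2$ gives $n_1\le k^{O(1)}((2+\sigma)\log p)^{O(1+\sigma)}$. For bounded $\sigma$, Problem \eqref{eq:erm} is therefore solved in polynomial time from $(k\log p)^{O(1)}$ observations.

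\section{The Limits of Exact Optimization}\label{sec:hard}

We now show that no algorithm does much better, however large the sample.

\subsection{Hardness assumptions}

For an integer $N$, let $q\le 2N^2$ be the least prime above $N^2$. The problem $\mathrm{LWE}_N$ is to distinguish $(A,A\xi+e\bmod q)$ from $(A,b)$. Here $A\in\Z_q^{n\times N}$, $\xi\in\Z_q^N$ and $b\in\Z_q^n$ are uniform, and the entries of $e$ are independent $\mathcal N(0,N^2)$ variables rounded to the nearest integer. The number $n$ of rows is limited only by the size of the distinguishing circuit. The \emph{advantage} of a circuit is the absolute difference between its two acceptance probabilities.

\begin{assumption}[LWE]\label{as:poly}
Circuits of size $N^{O(1)}$ have advantage $N^{-\omega(1)}$ on $\mathrm{LWE}_N$.
\end{assumption}

\begin{assumption}[Exponential LWE]\label{as:exp}
For some $c_2>0$ and all large $N$, circuits of size $2^{c_2N}$ have advantage less than $2^{-c_2N}$ on $\mathrm{LWE}_N$.
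\end{assumption}

Assumption \ref{as:poly} follows from the worst-case hardness, for quantum circuits, of approximating the length of a shortest lattice vector within polynomial factors \citep{regev}. Assumption \ref{as:exp} reflects the best known attacks \citep{herold}.

A \emph{noisy $d$-parity sample} is a vector $(b_0,\dots,b_m)\in\Z_2^{m+1}$ in which $b_1,\dots,b_m$ are uniform and $b_0$ equals $\sum_{j\in B}b_j$, flipped with probability $0.1$. The set $B$ is a uniformly random $d$-subset of $\{1,\dots,m\}$, common to all samples.

\begin{assumption}[Sparse parity]\label{as:parity}
For every $K$ there is a $d$ such that circuits of size $m^K$ distinguish noisy $d$-parity samples from uniform ones with advantage $o(1)$ as $m\to\infty$.
\end{assumption}

The best known algorithms for this problem take time $m^{\Omega(d)}$ \citep{valiant}.

\subsection{Intuition and statement of the lower bounds}

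A competitor $w$ at $d$ swaps disagrees with $w^\star$ mainly in the slab $|x^\top w^\star|\lesssim\sqrt d$. There the labels have bias about $f(\sqrt d)$ in favor of $w^\star$. Suppose that, inside the slab, we add a wave $\frac12\sin(\Omega\,x^\top w)$ to the mean of the label. Its periods cancel against $\sign(x^\top w)$, except for the one at the decision boundary of $w$. This leaves a correlation of order $1/(\Omega\sqrt d)$ within the slab. The wave therefore makes $w$ better than $w^\star$ if $f(\sqrt d)\lesssim1/(\Omega\sqrt d)$. For a logarithmic frequency $\Omega$, this holds for $d$ almost as large as $d^\star$.

To see the wave, one has to find $d$ features whose sum is predictable modulo the period. That is a cryptographic problem. A fast algorithm cannot tell the model from its altered version, and its bound must be valid on both. So it cannot prove that $w^\star$ is optimal, even when it is.

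\begin{theorem}\label{thm:binary}
Assume \eqref{eq:model} with $p\ge2k$, $d^\star\to\infty$ and $n\ge\underline n:=\min\{n_0,k^2\log^3p\}$. In each of the following cases, every exact algorithm over $\Wb$ w.h.p.\ runs for more than $T$ steps.
\begin{itemize}
\item[(i)] Assumption \ref{as:poly} holds, $d^\star\ge p^{a}$ for a fixed $a>0$, and $T=p^{O(1)}$.
\item[(ii)] Assumption \ref{as:exp} holds and $T=p^{\,c\,d^\star/\log^3(d^\star\log p)}$, where $c>0$ depends only on $c_2$.
\item[(iii)] Assumption \ref{as:parity} holds and $T=p^{O(1)}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:real}
Assume \eqref{eq:model} with $p^a\le k\le p$ for a fixed $a>0$. Let $D\le k$, $D\to\infty$, $\eta(D)>0$ and $n\ge k\log^3p/\eta(D)^2$. In each of the following cases, every bounding algorithm over $\Wr$ w.h.p.\ fails to reach a gap of at most
\[
\frac{\eta(D)}{3200\sqrt{\log D}}
\]
within $T$ steps.
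\begin{itemize}
\item[(i)] Assumption \ref{as:poly} holds, $D\ge p^{a'}$ for a fixed $a'>0$, and $T=p^{O(1)}$.
\item[(ii)] Assumption \ref{as:exp} holds and $T=p^{\,cD/\log^3(D\log p)}$, where $c>0$ depends only on $c_2$ and $a$.
\end{itemize}
\end{theorem}

Appendix \ref{app:lower} proves both theorems. For the classical links they have the following consequences.

\begin{corollary}\label{cor:dichotomy}
Consider the probit or logit model with $p\ge2k$, under Assumption \ref{as:parity}. Problem \eqref{eq:erm} over $\Wb$ has an exact algorithm that w.h.p.\ stops in $p^{O(1)}$ steps, for some choice of $n\ge\underline n$, if and only if $\min\{k,\sigma\}$ is bounded.
\end{corollary}
\begin{proof}
Here $d^\star\asymp\min\{k,1+\sigma\}$. If it is bounded, Theorem \ref{thm:upper}(a) applies at a polynomial sample size. Otherwise apply Theorem \ref{thm:binary}(iii) along a subsequence.
\end{proof}

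\begin{corollary}\label{cor:manski}
Fix $a,\delta\in(0,1]$. Consider the probit or logit model with $\sigma\asymp\sqrt k$, $p^a\le k\le p$ and $n\ge k^{1+\delta}$. Under Assumption \ref{as:poly}, every bounding algorithm over $\Wr$ w.h.p.\ fails to reach a gap of $k^{-\delta}$ in $p^{O(1)}$ steps. In particular, no exact algorithm finishes in that time.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:real}(i) with $D=k^{\delta/3}$, for which $\eta(D)\asymp1/D$.
\end{proof}

\begin{remark}
Theorem \ref{thm:real} and Corollary \ref{cor:manski} also hold for $x\sim\mathcal N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie between two positive constants, and for any real $w^\star$ with $k$ nonzero entries and $w^{\star\top}\Sigma w^\star=k$. One applies the construction of Appendix \ref{app:lower} to the whitened coordinates of the support, and draws the other coordinates from their conditional law. The fitted classifier may also include an intercept, which changes only the constant in \eqref{eq:vc}.
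\end{remark}

\subsection{Discussion}

Theorems \ref{thm:upper} and \ref{thm:binary} locate the easy phase of Problem \eqref{eq:erm}. Algorithm \ref{alg} is polynomial in the size of its input once $n\ge p^{Cd^\star}$. Under Assumption \ref{as:exp}, no exact algorithm is polynomial in its input between $\underline n$ and $p^{o(d^\star/\log^3(d^\star\log p))}$. At constant signal-to-noise ratio $d^\star\asymp\sqrt k$. For $k\ge p^a$, the statistical transition then occurs at a polynomial sample size, and the computational one at $\exp(k^{1/2+o(1)})$. This does not conflict with the experiments of \citet{bpv}, which use convex losses. It shows that the speedup they observed cannot carry over to the problem in their theorem.

Our reduction builds on several known ideas. Proving hardness of certification by hiding a better solution follows \citet{wang} and \citet{bandeira}. Periodic labels over Gaussian inputs come from continuous LWE \citep{bruna} and its use by \citet{tiegel} and \citet{dkr}, while \citet{klivans} used sparse parities. The lifting from the torus to Gaussian space and the use of sparse secrets follow \citet{gupte}, and replacing a uniform matrix by LWE columns goes back to \citet{goldwasser}. In the hardness proofs of \citet{tiegel} and \citet{dkr}, the labels of the null distribution carry no signal. The new step is to hide a classifier that beats the Bayes classifier of a prescribed model, and to do so at the scale that matches the certificate.

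For methods that use only averages, the construction gives a bound with no hardness assumption. A \emph{statistical query} of tolerance $\tau$ returns the expectation of a function of $(x,y)$ with values in $[-1,1]$, up to an error $\tau$.

\begin{proposition}\label{prop:sq}
Let $p\ge2k$, $d^\star\ge2$ and $d=\lfloor10^{-8}d^\star/\log d^\star\rfloor\ge1$. Consider a deterministic algorithm that makes $Q$ statistical queries of tolerance $\tau$ and returns a lower bound on $\min_{\Wb}R$, valid for every distribution and all admissible answers. If, given exact answers under \eqref{eq:model}, it returns more than $\rho(0)-1/(400\sqrt{k\log d^\star})$, then $Q/\tau^2\ge\binom{p-k}{d}$.
\end{proposition}

Three limitations should be noted. First, the lower bounds apply to algorithms that are never wrong. This is unavoidable over $\Wb$, by Proposition \ref{prop:find}. Over $\Wr$, we do not know whether a heuristic can find the minimizer w.h.p. Second, the upper and lower exponents differ by logarithmic factors. Third, Theorem \ref{thm:upper} needs superpolynomially many observations when $d^\star$ is large, so at polynomial sample sizes the true cost may exceed our lower bound.

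\section{Conclusion}

For the misclassification rate, finding the optimal sparse classifier and proving it optimal have different costs. With binary weights, the first takes one pass over a moderate sample. The second takes time $p^{d^\star}$, up to logarithmic factors in the exponent and under exponential LWE, where $d^\star$ measures how uninformative the labels are near the decision boundary. In the probit model this exponent is the standard deviation of the noise, as long as it lies between $1$ and $k$. With real weights, the margin function determines how fast the optimality gap can close.

\appendix

\section{Proof of the upper bounds}\label{app:upper}

\subsection{Preliminary result on moments and tails}

We use Esseen's smoothing inequality \citep[Chapter V]{petrov}. Let two probability measures have distribution functions $F_1,F_2$ and characteristic functions $\chi_1,\chi_2$, and suppose $F_2'\le1$. Then, for all $\tau_0>0$,
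\[
\|F_1-F_2\|_\infty\le C\int_{-\tau_0}^{\tau_0}\frac{|\chi_1(\tau)-\chi_2(\tau)|}{|\tau|}\,d\tau+\frac C{\tau_0}.
\]

\begin{lemma}\label{lem:tails}
Let $D\ge2$ be even. Let $\mu$ be a nonnegative measure on $\R$ with $|\int g^j\,d\mu-\E G^j|\le e^{-D}$ for $0\le j\le D+2$. Then, for all $t\in\R$,
\[
\big|\mu((t,\infty))-\bar\Phi(t)\big|\le\frac{C}{\sqrt D\,(1+t^2)}+|\mu(\R)-1| .
\]
\end{lemma}
\begin{proof}
Let $V=\int(1+g^2)\,d\mu$, so that $|V-2|\le2e^{-D}$ and $V\ge1$. Consider the probability measures
\[
\nu_1=\frac{(1+g^2)\,\mu(dg)}{V},\qquad \nu_2=\frac{(1+g^2)\,\varphi(g)\,dg}{2}.
\]
The moments $m_j$ of $\nu_2$ are nonnegative. They satisfy $\sum_jm_j\tau^j/j!=(1+\tau^2/2)e^{\tau^2/2}$ and $2m_D=(D+2)(D-1)!!$. For $j\le D$, the $j$th moment of $\nu_1$ is within $2e^{-D}(1+m_j)$ of $m_j$. Taylor's formula with remainder of order $D$ gives $|\chi_1(\tau)-\chi_2(\tau)|\le H(|\tau|)$, where
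\[
H(\tau)=2e^{-D}\sum_{j=1}^D(1+m_j)\frac{\tau^j}{j!}+2m_D\frac{\tau^D}{D!}.
\]
Take $\tau_0=\sqrt D/2$. The polynomial $H$ has nonnegative coefficients and no constant term, and $(D-1)!!/D!\le(e/D)^{D/2}$. Hence
\[
\int_0^{\tau_0}\frac{H(\tau)}\tau\,d\tau\le H(\tau_0)\le2e^{-D}\Big(e^{\sqrt D/2}+\big(1+\tfrac D8\big)e^{D/8}\Big)+(D+2)\Big(\frac e4\Big)^{D/2}\le\frac C{\sqrt D}.
\]
By Esseen's inequality, $|\nu_1(J)-\nu_2(J)|\le C/\sqrt D$ for every interval $J$.

For $t\ge0$, let $h(g)=\mathbf 1(g>t)/(1+g^2)$. Then $\mu((t,\infty))=V\int h\,d\nu_1$ and $\bar\Phi(t)=2\int h\,d\nu_2$. The superlevel sets of $h$ are intervals, and $0\le h\le1/(1+t^2)$. Integrating over the levels shows that the two quantities differ by at most $C/(\sqrt D(1+t^2))$. For $t<0$, apply the same argument to $\mathbf 1(g\le t)/(1+g^2)$ and take complements.
\end{proof}

\subsection{Validity of the certificate}

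\begin{proof}[Proof of Proposition \ref{prop:cert}]
By (T1) and Lemma \ref{lem:excess}, it suffices to show that
\begin{equation}\label{eq:target}
\hat R(w)\ge\rho(\theta)-C\theta/\sqrt D-C/M .
\end{equation}
For $\theta\in\{0,\pi\}$ this is part of (T1), so let $0<\theta<\pi$.

We first choose a vector $v$ with $\Pi v=\Pi w/\|\Pi w\|_2$ and $\|v\|_1\le2\sqrt d$. In the binary case take $v=(w-\hat w)/\|\Pi w\|_2$, and note that $\|w-\hat w\|_1=2d$ and $\|\Pi w\|_2^2=2d-d^2/k\ge d$. In the real case take $v=\Pi w/\|\Pi w\|_2$, a unit vector with at most $2k$ nonzero entries.

Put $g_i=z_i^\top v$. Then $y_ix_i^\top w=\|w\|_2(s_i\cos\theta-g_i\sin\theta)$, so observation $i$ is misclassified whenever $g_i>s_i\cot\theta$. For the same reason $\rho(\theta)=\E\,\bar\Phi(s\cot\theta)$, where $s$ has density $(1+f(\sqrt k\,s))\varphi(s)$.

Let $\mu_l=\frac Mn\sum_{i:s_i\in I_l}\delta_{g_i}$. Expand $(z^\top v)^j$ into monomials. The absolute values of the coefficients sum to $\|v\|_1^j$, and $Z^\top v$ is standard normal. So (T2) shows that the moments of $\mu_l$ of order $0$ to $D+2$ are within $e^{-D}/M$ of those of $G$. Define
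\[
t_l=\sup_{s\in I_l}s\cot\theta,\qquad \Psi(t)=\bar\Phi(t)-\frac{C}{\sqrt D(1+t^2)},\qquad\Psi(+\infty)=0,
\]
with $C$ as in Lemma \ref{lem:tails}. That lemma gives
\[
\hat R(w)\ge\frac1M\sum_l\mu_l((t_l,\infty))\ge\frac1M\sum_l\Psi(t_l)-\frac1M .
\]
Each $I_l$ has probability $1/M$, and the total variation of $\Psi$ is bounded by an absolute constant. Hence $\frac1M\sum_l\Psi(t_l)\ge\E\Psi(s\cot\theta)-C/M$. Finally, since the density of $s$ is at most $1$,
\[
\E\,\frac1{1+s^2\cot^2\theta}\le\min\{1,\pi|\tan\theta|\}\le4\theta .
\]
This proves \eqref{eq:target}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{lemma}\label{lem:pass}
Assume \eqref{eq:model} and $n\ge M^4(dD\log(pM))^{CD}$. For large $p$, the test $\mathsf T(d,D,M)$, run with $w^\star$ in place of $\hat w$, passes with probability at least $1-2p^{-2}$. This remains true if its tolerances are halved.
\end{lemma}
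\begin{proof}
Hoeffding's inequality handles (T1). There are at most $M(p+1)^{D+2}$ conditions in (T2). Let $r=\log(p^2M(p+1)^{D+2})$, so that $r\le CD\log(pM)$. Each condition concerns the empirical mean of $Y=M\mathbf 1(s\in I_l)P(z)$, and $\E Y=\E P(Z)$ by independence. The coordinates of $z$ are centered Gaussians of variance at most $1$. H\"older's inequality therefore gives $\|Y\|_{L^r}\le M(r(D+2))^{(D+2)/2}$.

By the Marcinkiewicz--Zygmund inequality, the deviation of the empirical mean has $L^r$ norm at most $C\sqrt{r/n}\,\|Y\|_{L^r}$. It exceeds $e$ times this bound with probability at most $e^{-r}$. For the stated $n$, this threshold is below half the tolerance. A union bound concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(a) If $d^\star=k$, the algorithm enumerates $\Wb$ and there is nothing to prove. Let $d^\star<k$, and suppose all tests pass. Let $w$ be $d>d^\star$ swaps from $\hat w$. Since $\theta\ge\sqrt{d/k}$ and $f(\sqrt d)>1/\sqrt d$, inequality \eqref{eq:cert} gives
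\[
\hat R(w)-\hat R(\hat w)\ge\frac{c_1}2\sqrt{\frac dk}\,f(\sqrt d)-\frac{C_1}M\ge\frac{c_1}{4\sqrt k}>0 .
\]
So the algorithm is exact.

For $d>d^\star$, monotonicity gives $f(\sqrt d)^{-2}<d^\star+1\le d$. Hence $D_d\le Cf(\sqrt d)^{-2}\le Cd^\star$. The tests, including the evaluation of $\E P(Z)$ by Wick's formula, and the local enumeration therefore take $np^{Cd^\star}$ operations. If $n\ge n_1$, Proposition \ref{prop:find}(a) gives $\hat w=w^\star$ w.h.p., because $f(\sqrt k)^{-2}<k$. As $M^4\le Ck^2$ and $D_d\le Cd$, Lemma \ref{lem:pass} applies to each of the at most $k$ tests. So w.h.p.\ all of them pass.

(b) Let $M=\lceil C_1k^D\rceil$, and let $D'$ be the least even integer with $C_1/\sqrt{D'}\le c_1/\sqrt D$. Run $\mathsf T(k,D',M)$. Return $\hat R(\hat w)-\eta(D)-k^{-D}$ if the test passes, and $0$ otherwise.

To check validity, let $L=\sup\{t\ge0:f(t)\le D^{-1/2}\}$, so that $L\le\sqrt k$. If $\theta>L/\sqrt k$, the first term in \eqref{eq:cert} is nonnegative. Otherwise it is at least $-c_1L/\sqrt{kD}$. This is at least $-\eta(D)$, because $\Prob(|x^\top w^\star|<L)\ge2\varphi(1)L/\sqrt k$ and $2\varphi(1)>0.4$. The bound is therefore valid. When the test passes, its gap is at most $\eta(D)+k^{-D}$, since $\OPT\le\hat R(\hat w)$. The test passes w.h.p.\ by Proposition \ref{prop:find}(a) and Lemma \ref{lem:pass}.
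\end{proof}

\paragraph{Remark:} The tests and the ranking that defines $\hat w$ succeed with room to spare. Every other comparison involves a margin with bounded density. So w.h.p.\ $O(d^\star\log(np))$ digits per entry suffice in (a), and $O(D\log(np))$ in (b).

\section{Proof of the lower bounds}\label{app:lower}

\subsection{Hiding a better classifier}

Call a law of $a=(a_0,\dots,a_m)\in\Tor^{m+1}$ \emph{$(d,\lambda)$-related} if $a_0$ is uniform and some set $B\subseteq\{1,\dots,m\}$ of size $d$ satisfies
\[
\E\cos2\pi\Big(a_0-\sum_{j\in B}a_j\Big)\ge\lambda .
\]
No independence between the coordinates is required.

Fix $2\le D\le k$, $\lambda\in(0,1]$, a width $L$ and an integer $d$ such that
\begin{equation}\label{eq:params}
0<L\le\sqrt k,\qquad f(L)\le D^{-1/2},\qquad1\le d\le10^{-7}\lambda^2D/\log D .
\end{equation}
These conditions force $D\ge10^6$ and $\lambda\ge D^{-1/2}$. Set
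\[
\beta=\frac L{\sqrt D},\qquad\omega=\sqrt{\log D},\qquad\Omega=\frac{2\pi\omega}\beta,\qquad\Delta=\frac{\lambda\beta}{200\,\omega\sqrt k}.
\]
We work in one of two settings.
\begin{itemize}
\item[(Bin)] $W=\Wb$, $p\ge2k$, $D=d^\star$ and $L=\sqrt D$, so that $\beta=1$. The vector $w_0$ is $w^\star$ with $d$ fixed ones set to zero. The vectors $v_1,\dots,v_m$ are the $m=p-k$ coordinate vectors outside the support of $w^\star$.
\item[(Real)] $W=\Wr$ and $w_0=w^\star$. The vectors $v_1,\dots,v_m$, with $m=k-1$, are orthonormal, orthogonal to $w^\star$, and supported on the support of $w^\star$.
\end{itemize}
In both settings the $v_j$ are orthogonal to $w^\star$ and to $w_0$. Moreover, for every $B$ of size $d$, the vector $w_B=w_0+\beta\sum_{j\in B}v_j$ belongs to $W$.

Let $\vartheta$ be the density of $\omega G\bmod1$. By Poisson summation,
\[
\vartheta(t)=\frac1\omega\sum_{j\in\Z}\varphi\Big(\frac{t+j}\omega\Big)=1+2\sum_{j\ge1}D^{-2\pi^2j^2}\cos2\pi jt,
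\qquad\text{so}\qquad|\vartheta-1|\le\delta:=D^{-3}.
\]
We map a point $a\in\Tor^{m+1}$ to an observation $(x,y)$ as follows, with fresh randomness at each step.
\begin{enumerate}
\item For each $j\ge1$, set $a_j'=a_j$ with probability $1-\delta$. Otherwise draw $a_j'$ from the density $(\vartheta-1+\delta)/\delta$.
\item For each $j\ge1$, draw $\zeta_j$ from $(a_j'+\Z)/\omega$ with probabilities proportional to $\varphi$.
\item Draw a standard Gaussian vector $x^\circ$ in the orthogonal complement of the $v_j$. Set $x=x^\circ+\sum_j\zeta_jv_j$ and $u=x^\top w^\star$.
\item Draw $y\in\{-1,1\}$ with mean
\[
f(u)+\kappa(u)\sin\big(\Omega\,x^\top w_0+2\pi a_0\big),\qquad\kappa(u)=\frac{\varphi_k(L)}{2\varphi_k(u)}\,\mathbf 1(|u|\le L).
\]
\end{enumerate}
The last step is well defined because $|f|\le1/2$ and $\kappa\le1/2$ on $[-L,L]$. The map does not depend on $B$.

\begin{lemma}\label{lem:plant}
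If $a$ is uniform on $\Tor^{m+1}$, then $(x,y)$ follows \eqref{eq:model} exactly. If the law of $a$ is $(d,\lambda)$-related with set $B$, then under the resulting law of $(x,y)$,
\[
R(w^\star)=\rho(0),\qquad R(w_B)\le\rho(0)-\Delta,\qquad\Prob\big(\sign(x^\top w_B)\ne\sign(x^\top w^\star)\big)\le4\beta\sqrt{d/k}.
\]
\end{lemma}
\begin{proof}
Suppose $a$ is uniform. Then the $a_j'$ are independent with density $\vartheta$. Step 2 samples $G$ given $\omega G\bmod1$, so the $\zeta_j$ are independent standard normals and $x\sim\mathcal N(0,I_p)$. As $a_0$ is uniform and independent of $x$, the sine averages to zero and $\E[y\mid x]=f(u)$.

Now let the law be related. Both $u$ and $x^\top w_0$ are functions of $x^\circ$, which is independent of $(a,\zeta)$. Since $a_0$ is uniform, we still have $u\sim\mathcal N(0,k)$ and $\E[y\mid u]=f(u)$. Thus $R(w^\star)=\rho(0)$.

\emph{Step 1: the phase.} Write $x^\top w_0=\alpha u+r$, where $\alpha=w_0^\top w^\star/k\in[1/2,1]$. The variable $r$ is a centered Gaussian, independent of $(u,a,\zeta)$. Its variance is $d(k-d)/k$ in (Bin) and $0$ in (Real), so it is at most $d\beta^2$. Define
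\[
h=r+\beta\sum_{j\in B}\zeta_j,\qquad\psi=2\pi\Big(a_0-\omega\sum_{j\in B}\zeta_j\Big).
\]
Then $(h,\psi)$ is independent of $u$, and
\[
x^\top w_B=\alpha u+h,\qquad\Omega\,x^\top w_0+2\pi a_0=\Omega(\alpha u+h)+\psi .
\]
With probability at least $1-d\delta$ we have $\omega\zeta_j\equiv a_j\pmod1$ for all $j\in B$. Also, $\Omega h+\psi=\Omega r+2\pi a_0$ is uniform modulo $2\pi$. Therefore
\begin{equation}\label{eq:phase}
\E\cos\psi\ge\lambda-2D^{-2},\qquad\E\cos(\Omega h+\psi)=0 .
\end{equation}

\emph{Step 2: the size of $h$.} Given $a'$, the $\zeta_j$ are independent. Completing the square, as in \citet{micciancio}, gives
\[
\E[e^{t\zeta_j}\mid a']=e^{t^2/2}\,\frac{\vartheta(a_j'-\omega t)}{\vartheta(a_j')}\le\frac{1+\delta}{1-\delta}\,e^{t^2/2}.
\]
Hence $\E e^{th}\le2e^{d\beta^2t^2}$ for all real $t$, and $\Prob(|h|>t)\le4e^{-t^2/(4d\beta^2)}$ for $t>0$. With \eqref{eq:params}, this yields
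\begin{equation}\label{eq:h}
\E h^2\le16d\beta^2,\qquad\Prob(|h|>L/2)\le4e^{-D/(16d)}\le D^{-6}.
\end{equation}
The two classifiers disagree when $u$ lies between $0$ and $-h/\alpha$. Given $h$, this has probability at most $2|h|\varphi_k(0)\le|h|/\sqrt k$. This proves the last claim of the lemma.

\emph{Step 3: the gain.} With the integral oriented from $-h/\alpha$ to $0$,
\begin{align*}
R(w^\star)-R(w_B)&=\tfrac12\,\E\big[y\,\big(\sign(\alpha u+h)-\sign(u)\big)\big]\\
&=\E\int_{-h/\alpha}^0\Big(f(t)+\kappa(t)\sin\big(\Omega(\alpha t+h)+\psi\big)\Big)\varphi_k(t)\,dt .
\end{align*}
The integral is always at least $-|h|/\sqrt k$. If $|h|\le L/2$, its range lies in $[-L,L]$, where $|f|\le D^{-1/2}$ and $\kappa\varphi_k$ is constant. In that case it is at least
\[
\Gamma\big(\cos\psi-\cos(\Omega h+\psi)\big)-\frac{|h|}{\sqrt{kD}},\qquad\text{where}\quad
\Gamma=\frac{\varphi_k(L)}{2\Omega\alpha}\ge\frac{\varphi(1)\beta}{4\pi\omega\sqrt k}\ge\frac\beta{52\,\omega\sqrt k}.
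\]
Take expectations, using \eqref{eq:phase}, \eqref{eq:h} and the Cauchy--Schwarz inequality:
\[
R(w^\star)-R(w_B)\ge\Gamma\big(\lambda-2D^{-2}-2D^{-6}\big)-\frac{4\beta\sqrt d}{\sqrt{kD}}-\frac{4\beta\sqrt d}{D^3\sqrt k}
\ge\frac{\lambda\beta}{104\,\omega\sqrt k}-\frac{8\beta}{\sqrt k}\sqrt{\frac dD}.
\]
By \eqref{eq:params}, $8\sqrt{d/D}\le0.003\,\lambda/\omega$. The right-hand side is thus at least $\Delta$.
\end{proof}

\subsection{From a bounding algorithm to a distinguisher}

\begin{lemma}\label{lem:dist}
Assume \eqref{eq:params} and $\sqrt{dk}\log D=o(n\lambda^2\beta)$. Suppose that under \eqref{eq:model}, with probability at least a constant $\epsilon>0$, a bounding algorithm stops within $T$ steps and returns
\begin{equation}\label{eq:accept}
\LB>\hat R(w^\star)-\Delta/2 .
\end{equation}
Then there is a test on $n$ i.i.d.\ points of $\Tor^{m+1}$ that accepts the uniform law with probability at least $\epsilon$, and accepts $(d,\lambda)$-related laws with probability uniformly $o(1)$.
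\end{lemma}
\begin{proof}
Map each point to an observation and run the algorithm for $T$ steps. Accept if it has stopped and \eqref{eq:accept} holds. Lemma \ref{lem:plant} settles the uniform case. For a related law, validity gives $\LB\le\hat R(w_B)$, so acceptance implies $\hat R(w^\star)-\hat R(w_B)<\Delta/2$. This difference has mean at least $\Delta$ and variance at most $4\beta\sqrt{d/k}/n$. By Chebyshev's inequality, the acceptance probability is at most $C\sqrt{dk}\log D/(n\lambda^2\beta)$.
\end{proof}

We apply the test to vectors $b\in\Z_q^{m+1}$ with $q\le2p^2$, after \emph{dithering}. That is, we set $a_j=(b_j+U_j)/q\bmod1$, with independent $U_j$ uniform on $[-1/2,1/2]$. If $b$ is uniform, so is $a$.

Since $T\ge np$, the whole procedure can be carried out by a circuit of size $T^C$, at a cost of $o(1)$ in the acceptance probabilities. Indeed, it suffices to sample and compute with $T^{O(1)}$ digits, to hard-wire the parameters, and to replace the monotone function $f$ by a step function with $n^2$ steps.

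\subsection{Related laws from LWE}

\begin{lemma}\label{lem:lwe}
Let $d\to\infty$ with $d\le m/3$. Put $\Lambda=\log\binom md$ and $N=\lfloor\Lambda/(4\log\Lambda)\rfloor$. A test as in Lemma \ref{lem:dist} with $\lambda=1/2$ yields, for large $p$, a circuit of size $T^C$ with advantage at least $\epsilon/(2p)$ on $\mathrm{LWE}_N$.
\end{lemma}
\begin{proof}
Draw one matrix $A\in\Z_q^{n\times N}$, together with independent secrets $\xi_0,\dots,\xi_m$ and noise vectors $e_0,\dots,e_m$. Form the matrix with columns $A\xi_j+e_j\bmod q$, and dither it. Given the secrets, its $n$ rows are i.i.d. We claim that their law is w.h.p.\ $(d,1/2)$-related.

As $B$ ranges over the $d$-subsets, the vectors $\xi_0-\sum_{j\in B}\xi_j$ are uniform on $\Z_q^N$. They are pairwise independent, because their coefficient vectors are pairwise linearly independent over $\Z_q$. By Chebyshev's inequality, one of them vanishes except with probability at most
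\[
q^N\Big/\binom md\le\Lambda^{2N}e^{-\Lambda}\le e^{-\Lambda/2}.
\]
Also $\xi_0\ne0$ w.h.p., and then $a_0$ is uniform. For a set $B$ with $\xi_0=\sum_{j\in B}\xi_j$, the quantity $a_0-\sum_{j\in B}a_j$ is, modulo $1$, a sum of $d+1$ independent centered terms. Each has variance at most $2N^2/q^2\le2/N^2$. Hence
\[
\E\cos2\pi\Big(a_0-\sum_{j\in B}a_j\Big)\ge1-\frac{4\pi^2(d+1)}{N^2}.
\]
This tends to $1$, because $d\le d\log(m/d)\le\Lambda$. The claim follows.

The test therefore distinguishes this matrix from a uniform one with advantage $\epsilon-o(1)$. Replace the $m+1\le p$ columns by uniform ones, one at a time. Some replacement changes the acceptance probability by at least $\epsilon/(2p)$. Given an instance $(A,b)$ of $\mathrm{LWE}_N$, put $b$ in that column and generate the other columns as in the corresponding hybrid. This is the required circuit.
\end{proof}

\subsection{Proof of Theorems \ref{thm:binary} and \ref{thm:real}}

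\begin{proof}
Suppose that, along a subsequence, the algorithm succeeds within $T$ steps with probability at least a constant $2\epsilon$. Then $T\ge np$. We first check the hypotheses of Lemma \ref{lem:dist} for any constant $\lambda$ and any $d$ allowed by \eqref{eq:params}.

Sparse halfspaces induce at most $p^k(n+1)^k$ labelings of $n$ points, so their VC dimension is at most $Ck\log p$. The uniform law of large numbers for VC classes \citep[Theorem 8.3.23]{vershynin} gives $\E\sup_W|\hat R-R|\le C\sqrt{k\log p/n}$. Since $w^\star$ minimizes $R$,
\begin{equation}\label{eq:vc}
\E\big[\hat R(w^\star)-\OPT\big]\le C\sqrt{k\log p/n}.
\end{equation}

\emph{Theorem \ref{thm:binary}.} Use (Bin), so that $\Delta=\lambda/(200\sqrt{k\log D})$. If $n\ge n_0$, then w.h.p.\ $\OPT=\hat R(w^\star)$ by Proposition \ref{prop:find}(b). If $n\ge k^2\log^3p$, the right side of \eqref{eq:vc} is $o(\Delta)$. In both cases the exact algorithm satisfies \eqref{eq:accept} with probability at least $\epsilon$. Moreover $n\ge k\log p$, so $\sqrt{dk}\log D/n\le\sqrt{d/k}\le1/\sqrt{\log D}\to0$.

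\emph{Theorem \ref{thm:real}.} Use (Real) with $\lambda=1/2$ and $L=\min\{L^\star/2,\sqrt k\}$, where $L^\star=\sup\{t:f(t)\le D^{-1/2}\}>0$. Then
\[
\eta(D)\le D^{-1/2}\min\{1,L^\star/\sqrt k\}\le2\beta/\sqrt k .
\]
So the gap in the theorem is at most $\Delta/4$. The right side of \eqref{eq:vc} is at most $C\eta(D)/\log p=o(\Delta)$. Hence \eqref{eq:accept} holds with probability at least $\epsilon$. Moreover $\sqrt{dk}\log D/(n\beta)\le2\sqrt k\log p/(n\eta(D))\to0$.

\emph{Cases (i) and (ii) of both theorems.} Take $\lambda=1/2$ and $d=\lfloor10^{-8}D/\log D\rfloor$, so that $d\to\infty$ and $d\le m/3$. By Lemmas \ref{lem:dist} and \ref{lem:lwe}, a circuit of size $T^C$ has advantage at least $\epsilon/(2p)\ge T^{-2}$ on $\mathrm{LWE}_N$.

To estimate $N$, note that $d\log(m/d)\le\Lambda\le D\log p$. We also have $\log(m/d)\ge\log m/(2\log D)$. This is clear if $d\le\sqrt m$, and otherwise the right side is at most $1$. Since $\log m\ge c\log p$, we obtain
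\[
N\ge c\,\frac{D\log p}{\log^3(D\log p)},
\]
where $c$ depends on $a$ in Theorem \ref{thm:real}. In case (i), $T$ is polynomial in $N$, which contradicts Assumption \ref{as:poly}. In case (ii), a small enough constant in the definition of $T$ gives $\max\{T^C,T^2\}\le2^{c_2N}$, which contradicts Assumption \ref{as:exp}.

\emph{Case (iii) of Theorem \ref{thm:binary}.} As $m\ge p/2$, the test has size at most $m^K$ for a constant $K$ that does not depend on $d$. Take the $d$ that Assumption \ref{as:parity} associates with $K$, and dither noisy $d$-parity samples with $q=2$. Given $B$, the coordinate $a_0$ is uniform. Since $\E e^{i\pi U_j}=2/\pi$, the law is $(d,\lambda)$-related with the constant $\lambda=0.8\,(2/\pi)^{d+1}$. Condition \eqref{eq:params} holds for large $p$, because $D=d^\star\to\infty$. Lemma \ref{lem:dist} then gives advantage $\epsilon-o(1)$, a contradiction.
\end{proof}

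\subsection{Proof of Proposition \ref{prop:sq}}

\begin{proof}
We use the orthogonality argument of \citet{blum}. Work in (Bin) with $\lambda=1/2$, so that $\Delta=1/(400\sqrt{k\log d^\star})$. For each $d$-subset $B$, let $\chi_B(a)=\cos2\pi(a_0-\sum_{j\in B}a_j)$. The density $1+\chi_B$ is $(d,1/2)$-related, and the functions $\sqrt2\chi_B$ are orthonormal.

Averaging a query over the randomness of our map gives a function of $a$ bounded by $1$. By Bessel's inequality, at most $1/(2\tau^2)$ sets $B$ move its expectation by more than $\tau$. If $Q/\tau^2<\binom md$, the exact answers under \eqref{eq:model} are therefore all admissible for the law induced by some $B$. By validity and Lemma \ref{lem:plant}, the output is then at most $\rho(0)-\Delta$.
\end{proof}

\end{document}
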